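\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\Pb}{\mathcal P_\beta}
\newcommand{\hn}[2]{\|#1\|_{\mathcal H^{#2}}}
\newcommand{\eps}{\varepsilon}

\title{Polynomial-time generative estimation on unknown manifolds:\\ optimal rates and a sharp dimension threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a $\beta$-H\"older density on an unknown closed $d$-dimensional submanifold of regularity $\beta+1$. St\'ephanovitch (2025) gave a generative estimator that is itself a smooth density on a smooth submanifold and is minimax optimal, up to logarithms, for all H\"older Integral Probability Metrics (IPMs) of order $\gamma\ge1$. It is defined by a non-convex problem and has no running time guarantee. For $d\le 8(\beta+1)$ we construct such an estimator in polynomial time, and it is optimal for all $\gamma>0$. The threshold is exact: for $d>8(\beta+1)$ and large enough ambient dimension, no polynomial-time estimator has these properties unless $\mathrm{NP}=\mathrm{RP}$. If either regularity or polynomial time is given up, the optimal rates are attained in every dimension, without logarithmic factors for $\gamma\neq d/2$.
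\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{From statistical optimality to running time}

Suppose that $n$ points are drawn from a $\beta$-H\"older density on an unknown closed $d$-dimensional submanifold of $\R^p$ of regularity $\beta+1$. The main theorem of \citet{S25} provides a generative estimator with two properties. It is \emph{regular}: with high probability it is again a smooth density on a smooth submanifold. It is also \emph{simultaneously optimal}: up to logarithms, it attains the minimax rate for every H\"older IPM of order $\gamma\geq1$. That estimator is called tractable in an informal sense. It solves a finite-dimensional but non-convex min-max problem, and no bound is given on the time needed to find it.

We determine when both properties can be obtained in time polynomial in $n$.
\begin{itemize}
\item[(i)] For $d\le8(\beta+1)$, we construct a regular generative estimator that runs in polynomial time and is optimal up to logarithms for all $\gamma>0$. If $d<8(\beta+1)$, its risk has no logarithmic factor for $\gamma\ge1$, $\gamma\ne d/2$.
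\item[(ii)] For $d>8(\beta+1)$ and $p\geq7(d+6)^2$, no such estimator exists unless $\mathrm{NP}=\mathrm{RP}$.
\item[(iii)] In every dimension, simultaneous optimality for all $\gamma>0$ is compatible with regularity alone, and with polynomial time alone.
\end{itemize}

The threshold has a simple explanation. The sample locates the manifold up to an error $\eps\approx n^{-(\beta+1)/d}$. A smooth test function feels the $k$-th moment of the unresolved displacement at order $\eps^k$. To reach the rate $n^{-1/2}$, the estimated manifold must therefore reproduce all moments with $\eps^k\gg n^{-1/2}$. We show that three moments can be reproduced efficiently, by solving a linear program and rounding its solution with Poisson shot noise. Reproducing the fourth is as hard as colouring a graph. The threshold is the dimension at which $\eps^4=n^{-1/2}$.

\subsection{Related works}

\subsubsection{Minimax estimation on an unknown manifold}

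\begin{itemize}
\item \citet{Divol} attains the minimax Wasserstein rate by combining a kernel estimator with the local polynomials of \citet{AL}. The estimator lives on a union of patches.
\item \citet{TY} find the minimax rate for each fixed $\gamma>0$, up to logarithms. Their estimator depends on $\gamma$.
\item \citet{S24} proves interpolation inequalities between H\"older IPMs. They imply that a minimum distance estimator over the whole model is optimal up to logarithms for all $\gamma\geq1$.
\item \citet{SAL} obtain simultaneous optimality with a Wasserstein GAN when the manifold is a torus. \citet{S25}, the closest work to ours, allows any topology by gluing charts as in \citet{Fef}.
\item Score-based models reach near-minimax rates \citep{TY24,ADR,Fu}. These analyses concern empirical risk minimizers over neural networks.
\end{itemize}

\subsubsection{Computational limits, and the tools we borrow}

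Restricting the form of the output can make an easy learning problem NP-hard, as shown by \citet{PV}. Hardness results for generative models and for learning on manifolds are given by \citet{CLL} and \citet{KWW}. There the dimension grows, whereas here $d,p,\beta$ are fixed. We know of no earlier computational lower bound in the present model.

Our linear program combines the multiscale coding of H\"older functions of \citet{KT} with the sequence form of a decision tree \citep{KMS}. Randomized rounding of linear programs goes back to \citet{RT}, and exchanging a perturbation of the density for a displacement to \citet{Moser}. The lower bound uses the hardness of equations over a non-abelian group \citep{GR} and a coordinate version of the classifying space of \citet{Milnor}. It hides a solution by random relabelling, as in the zero-knowledge proof of \citet{GMW}.

\section{Setting and main result}

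\subsection{H\"older spaces, IPMs and notations}

For $\eta>0$ and $k=\lceil\eta\rceil-1$, put
\[
[F]_\eta=\sup_{x\ne y}\frac{|\nabla^kF(x)-\nabla^kF(y)|}{|x-y|^{\eta-k}},\qquad
\hn F\eta=[F]_\eta+\sum_{j\le k}\|\nabla^jF\|_\infty .
\]
On a fixed closed smooth manifold these norms are taken in a fixed finite atlas. Writing $\mu(F)=\int F\,d\mu$, the H\"older IPM of order $\gamma$ is
\[
d_\gamma(\mu,\nu)=\sup\{|\mu(F)-\nu(F)|:\ F:\R^p\to\R,\ \hn F\gamma\le1\}.
\]
The Hausdorff distance is $\mathbb H$, the push-forward of $\mu$ by $G$ is $G_\#\mu$, and $\mu_n$ is the empirical measure.

We fix $2\le d<p$, $\beta>1$ and $K\ge2$, and set
\[
s=\beta+1,\qquad h=n^{-1/(2\beta+d)} .
\]
Constants $c,C$ depend only on $(d,p,\beta,K)$, and $C_\gamma$ also on $\gamma$. The symbol $\Lambda$ denotes a quantity of the form $C\log(n)^C$. All of these may change from line to line, and $n$ is assumed larger than a constant.

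\subsection{Assumptions}

\begin{definition}[Regular measures]
$\Pb(K)$ is the set of probability measures $\mu$ supported on a closed $d$-dimensional submanifold $\M\subset B(0,K)$ such that:
\begin{itemize}
\item for each $x\in\M$, inside $B(x,1/K)$ the manifold coincides with $\{x+u+\Psi_x(u):u\in T_x\M\}$, for some $\Psi_x:T_x\M\to(T_x\M)^\perp$ with $\hn{\Psi_x}s\le K$;
\item the density of $\mu$ with respect to the volume of $\M$ is at least $1/K$, and is the restriction of a function of $\mathcal H^\beta$ norm at most $K$.
\end{itemize}
\end{definition}

\begin{assumption}[Statistical model]\label{ass}
The points $X_1,\dots,X_n$ are i.i.d.\ with law $\mu^\star\in\Pb(K)$. We write $\M^\star$ for its support.
\end{assumption}

Up to replacing $K$ by a power of $K$, this is Assumption 1 of \citet{S25}. Put
\[
r_n(\gamma)=\Big(n^{-\frac{\gamma(\beta+1)}d}\vee n^{-\frac{\beta+\gamma}{2\beta+d}}\vee n^{-\frac12}\Big)\log(n)^{\mathbf 1\{\gamma=d/2\}} .
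\]
For $K$ large enough, the minimax risk for $d_\gamma$ is of order $r_n(\gamma)$ up to logarithmic factors \citep{TY}. We use this fact only to call our rates optimal.

\begin{definition}[Polynomial-time generative estimator]\label{def:poly}
Such an estimator consists of two randomized algorithms. The first reads approximations of the data, to a polynomial number of bits of its choice, and outputs in time $\mathrm{poly}(n)$ a string that determines a probability measure $\hat\mu$. Its guarantees must hold for any such approximations. The second, given this string and $\eta>0$, outputs in time $\mathrm{poly}(n,1/\eta)$ a point whose law is within $W_1$ distance $\eta$ of $\hat\mu$.
\end{definition}

Whenever running times are discussed, $\beta$ is assumed rational.

\subsection{Main result}

\begin{theorem}[Summary of Theorems \ref{thm:upper}, \ref{thm:two} and \ref{thm:hard}]\label{thm:main}
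Under Assumption \ref{ass} the following hold, uniformly in $\mu^\star$.
\begin{itemize}
\item[(i)] There is a polynomial-time generative estimator $\hat\mu$ that belongs to $\Pb(C\log(n)^C)$ with probability at least $1-C/n$ and satisfies, for all $\gamma>0$,
\begin{equation}\label{eq:main}
\E\, d_\gamma(\hat\mu,\mu^\star)\le C_\gamma\big(r_n(\gamma)+\eps_n^{\gamma\wedge4}\big),\qquad \eps_n=C\log(n)^Cn^{-(\beta+1)/d}.
\end{equation}
In particular, if $d\le8(\beta+1)$ it is minimax optimal up to logarithms for all $\gamma>0$.
\item[(ii)] Let $d>8(\beta+1)$, $p\ge7(d+6)^2$ and $K\geq K_0(d,p,\beta)$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time generative estimator belongs to $\Pb(n^{o(1)})$ with probability tending to one and has risk $n^{o(1)}r_n(\gamma)$ for every $\gamma>0$. If $d\ge8(\beta+1)+1$, this remains true when only $\gamma\in\{1,d/2\}$ is required.
\item[(iii)] For all $d$ and $p$, the bound $C_\gamma r_n(\gamma)$ is attained simultaneously for all $\gamma>0$ by an estimator that always lies in $\Pb(K)$. It is also attained by a polynomial-time generative estimator that is not regular.
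\end{itemize}
\end{theorem}

Since $\eps_n\le h^s$, the right side of \eqref{eq:main} is at most $C_\gamma r_n(\gamma)$ for $1\le\gamma\le3\beta+4$ in every dimension. If $d<8(\beta+1)$ this holds for all $\gamma\ge1$. Part (iii) strengthens the risk and regularity bounds of Theorem 5 of \citet{S25}. Parts (i) and (ii) say when the word ``tractable'' in that paper can be replaced by ``polynomial-time''.

The result has some limits. The exponent of the running time depends on $(d,p,\beta,K)$ and is large, so we make no practical claim. The regularity constant in (i) is polylogarithmic for every $\beta$, while in \citet{S25} this happens only for integer $\beta$. We do not treat the lower bound in small codimension. If only $\gamma\ge1$ is required and $8\beta$ is not an integer, one value of $d$ is left open.

\section{Construction of the estimator}

Section \ref{sec:prop} writes $\mu^\star$ as a graph over a known manifold. Section \ref{sec:compare} reduces all the IPMs to one family of estimates. The linear program and its rounding are given in Sections \ref{sec:lp} and \ref{sec:round}.

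\subsection{Properties of the data distribution}\label{sec:prop}

Let $\M_0$ be a closed $C^\infty$ submanifold of dimension $d$ with reach at least $\tau$. Let $\pi$ be its nearest-point projection, and $\lambda$ a probability measure on it with a smooth positive density.

\begin{lemma}\label{lem:graph}
There are $c_0=c_0(\tau,d,p,\beta)>0$ and $C_1=C_1(\M_0,\lambda,\beta)$ such that the following hold for all $K'\ge2$.
\begin{itemize}
\item[(a)] If $\mu\in\Pb(K')$ and $\mathbb H(\operatorname{supp}\mu,\M_0)\le c_0/K'$, then $\mu=G_\#(f\lambda)$, where $\pi\circ G=\mathrm{Id}$, $|G(x)-G(y)|\ge|x-y|/2$ and $\hn Gs+\hn f\beta+\|1/f\|_\infty\le K'^{C_1}$.
\item[(b)] If $G:\M_0\to\R^p$ and a probability density $f$ satisfy $|G(x)-G(y)|\ge|x-y|/4$ and $\hn Gs+\hn f\beta+\|1/f\|_\infty\le K'$, then $G_\#(f\lambda)\in\Pb(K'^{C_1})$.
\end{itemize}
\end{lemma}

Call $\M_0$ \emph{admissible} if (a) applies to $\mu^\star$ with $K'=K$.

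\begin{lemma}\label{lem:list}
There is a finite list of smooth semialgebraic manifolds with rational coefficients, depending only on $(d,p,\beta,K)$, and a polynomial-time rule that selects an admissible one with probability at least $1-C/n$.
\end{lemma}

Both lemmas are proved in Section \ref{app:geo}. The estimator is built on the selected manifold, with $\lambda$ its normalized volume. As the list is finite, it suffices to analyse it for each fixed admissible $\M_0$ and to add the bounds. So we fix $\M_0$ and write $\mu^\star=G^\star_\#(f^\star\lambda)$. The points $x_i=\pi(X_i)$ are i.i.d.\ with density $f^\star$, and $X_i=G^\star(x_i)$.

\begin{lemma}[Pilot estimators]\label{lem:pilot}
For each $x\in\M_0$ one can compute in polynomial time $\tilde f(x)\geq0$ and $\tilde G(x)$ such that $|\tilde G(x)|\le C$,
\[
\E|\tilde f(x)-f^\star(x)|\le Ch^\beta,\qquad
\mathbb P\big(|\tilde G(x)-G^\star(x)|>Ct^s\big)\le Ce^{-cnt^d}\quad(1/n\le t\le c).
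\]
The function $\tilde f$ is $n^C$-Lipschitz.
\end{lemma}

Let $\ell\asymp(\log n/n)^{1/d}$ be a power of two for which this probability is at most $n^{-2}$ at $t=\ell$. We will divide by the density, which has one derivative fewer than the manifold. The next result supplies that derivative.

\begin{proposition}\label{prop:moser}
There are a probability density $f^\circ$ and a map $G^\circ$ on $\M_0$ with
\[
\hn{f^\circ}\beta\le C,\quad \hn{f^\circ}s\le C\ell^{-2},\quad \|f^\circ-f^\star\|_\infty\le C\ell^{2\beta},\quad
\hn{G^\circ}s\le\Lambda,\quad\|G^\circ-G^\star\|_\infty\le C\ell^{2s},
\]
such that $|G^\circ_\#(f^\circ\lambda)(F)-\mu^\star(F)|\le C\ell^{4s}\hn F2$ for all $F$.
\end{proposition}

These two results are proved in Section \ref{app:pilot}.

\subsection{A wavelet criterion for all the IPMs}\label{sec:compare}

Take compactly supported tensor-product Daubechies wavelets on $\R^p$ of class $C^{d+5}$. Denote those of level $j\geq0$ by $\psi_{jk}$, with the scaling functions included in level $0$. We omit the factor $2^{jp/2}$, so $\|\psi_{jk}\|_\infty\le C$. Let $2^{-J}\asymp h$. For a signed measure $\nu$ and $0\le j\le J$ put
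\[
|\nu|_j=\sum_k|\nu(\psi_{jk})|,\qquad b_j=(2^{jd}/n)^{1/2}.
\]
Thus $|\nu|_j$ is the supremum of $\nu(F)$ over the functions $F=\sum_k\pm\psi_{jk}$. These satisfy
\begin{equation}\label{eq:signs}
\|F\|_\infty\le C,\qquad\hn Fi\le C2^{ij}\quad(1\le i\le4).
\end{equation}
Let $\mathcal W_\eps$ be the optimal transport cost for the metric $c_\eps(x,y)=h^{-\beta}\wedge(|x-y|/\eps)$.

\begin{lemma}\label{lem:compare}
For compactly supported probability measures $\mu,\nu$, for $0<\eps\le h^s$ and $0<\gamma\le d+4$,
\[
d_\gamma(\mu,\nu)\le C_\gamma\sum_{j\le J}2^{-j\gamma}|\mu-\nu|_j+C_\gamma(h^{\beta+\gamma}+\eps^\gamma)\big(1+\mathcal W_\eps(\mu,\nu)\big).
\]
Moreover $\sum_{j\le J}2^{-j\gamma}b_j\le C_\gamma r_n(\gamma)$ and $\E\max_{j\le J}|\mu_n-\mu^\star|_j/b_j\le C$.
\end{lemma}

See Section \ref{app:compare} for the proof. This lemma plays the role of the interpolation inequality of \citet{S24}. It requires no regularity of the measures and loses no logarithm.

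\subsection{A linear program over local polynomials}\label{sec:lp}

\paragraph{Cubes and labels.}
Put $\ell_i=2^{1-i}\ell$, and let $I\asymp\log n$ be the first index with $\ell_I\le n^{-2}$. Let $\vartheta_0(t)=e^{-1/(1-t^2)}\mathbf 1\{|t|<1\}$ and $\vartheta=\vartheta_0/\sum_{k\in\mathbb Z}\vartheta_0(\cdot-k)$. A cube of level $i$ is $Q=\ell_i(k+(-1,1)^p)$ with $k\in\mathbb Z^p$. The functions $\theta_Q(x)=\prod_m\vartheta(x_m/\ell_i-k_m)$ form a partition of unity at each level.

Fix $A=C\log(n)^C$ that bounds the $\mathcal H^s$ norm of $(G^\circ,\ell^2f^\circ)\circ\pi$ near $\M_0$, for every $\mu^\star$. A \emph{label} of $Q$ is a polynomial map $P=(G,\ell^2f):\R^p\to\R^p\times\R$ of degree less than $s$ whose coefficients in the variable $x/\ell_i-k$ lie in $A\ell_i^s\mathbb Z$.

\paragraph{The tree.}
Let $C_0$ be a large constant. A \emph{node} of depth $|v|=i\le I$ is a sequence $v=(Q_1,P_1,\dots,Q_i,P_i)$, where $Q_m$ is a cube of level $m$ and $P_m=(G_m,\ell^2f_m)$ is a label of $Q_m$, such that:
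\begin{itemize}
\item[(N1)] the centre of $Q_1$ is within $2p\ell$ of $\M_0$, and $O_v:=Q_1\cap\dots\cap Q_i\ne\emptyset$;
\item[(N2)] $C_0^{-1}\le f_1\le C_0$ on $Q_1$, and $|G_1(y)-\tilde G(\pi(y))|\le C_0A\ell^s$ at the points $y$ of a regular grid of $Q_1$ with $\lceil s\rceil$ points per axis;
\item[(N3)] $|P_m-P_{m-1}|\le C_0A\ell_m^s$ on $Q_m$ for $2\le m\le i$.
\end{itemize}
Write $G_v=G_i$, $f_v=f_i$ and $\Theta_v=\prod_{m\le i}\theta_{Q_m}$. The empty sequence $\emptyset$ is the root and $v^-$ is the parent of $v$. We write $w\succ v$ if $w$ is a strict descendant of $v$. The leaves are the nodes of depth $I$.

There are at most $n^C$ nodes of depth one, and every node other than the root has at most $C$ children. So the tree has at most $n^C$ nodes. Also $A\ell^{s-2}\to0$, so (N2) and (N3) give $c\le f_v\le C$ on $O_v$.

\paragraph{The program.}
The variables are weights $\alpha_v\ge0$ with
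\begin{equation}\label{eq:flow}
\alpha_\emptyset=1,\qquad\sum_P\alpha_{(v,Q,P)}=\alpha_v
\end{equation}
for each node $v$ that is not a leaf and each cube $Q$ of the next level allowed by (N1). They define, linearly,
\[
f^\alpha=\sum_{w\text{ leaf}}\alpha_w\Theta_wf_w,\qquad
\nu^\alpha=\sum_{w\text{ leaf}}\alpha_w\,(G_w)_\#(\Theta_wf_w\lambda).
\]
The measure $\nu^\alpha$ is a multivalued graph over $\M_0$ with base density $f^\alpha$. Let $\eps_n=\Lambda n^{-s/d}\geq \ell^s$ be the bound given by Proposition \ref{prop:reg} below, and put $\bar b_j=b_j+(2^j\eps_n)^4$. We let $\hat\alpha$ minimize
\begin{equation}\label{eq:lp}
\mathcal L(\alpha)=\max_{j\le J}\frac{|\nu^\alpha-\mu_n|_j}{\bar b_j}+h^{-\beta}\|f^\alpha-\tilde f\|_{L^1(\lambda)}
\quad\text{subject to \eqref{eq:flow}},\quad \hn{f^\alpha}\beta\le C_0,\quad|\lambda(f^\alpha)-1|\le\frac1n .
\end{equation}
After discretization this is a linear program of polynomial size (Section \ref{app:time}).

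\subsection{Rounding by Poisson shot noise}\label{sec:round}

We now replace the multivalued graph by a single random graph. Write $\alpha=\hat\alpha$ and $\hat f=f^{\hat\alpha}$, and delete the nodes of weight zero. Let $O_\emptyset$ be the open $\ell$-neighbourhood of $\M_0$. On $O_\emptyset$ and on $O_v\cap O_\emptyset$ respectively, define
\[
q_v=\frac1{\hat f}\sum_{w\succeq v,\ w\text{ leaf}}\alpha_w\Theta_wf_w,\qquad
\bar G_v=\frac1{q_v}\sum_{w\succeq v,\ w\text{ leaf}}q_wG_w,
\]
and put $D_v=\bar G_v-\bar G_{v^-}$. For fixed $x$, the numbers $q_w(x)$ are a probability distribution on the leaves. Let $\Xi(x)$ take the value $G_w(x)-\bar G_\emptyset(x)$ with probability $q_w(x)$. Then
\begin{equation}\label{eq:young}
\nu^{\hat\alpha}(F)=\int \E F\big(\bar G_\emptyset(x)+\Xi(x)\big)\hat f(x)\,d\lambda(x).
\end{equation}

Fix $\phi\in C_c^\infty(0,\infty)$ with $\int\phi^2=\int\phi^3=1$. It is obtained by scaling the height and width of a nonnegative bump. Set $\phi(t/0)=0$. Below, each occurrence of $\Pi(a)$ is a new independent Poisson process of rate $a$ on $(0,\infty)$, and each $\pm$ is a new fair sign. For $v\ne\emptyset$, let the fields $U_{v,t}$ be independent copies of
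\[
U_v=\sum_{w\succ v}\ \sum_{t'\in\Pi(1)}\pm\,\phi(t'q_v/q_w)\,D_w ,
\]
and define
\begin{equation}\label{eq:Y}
Y=\sum_{v\ne\emptyset}\ \sum_{t\in\Pi(I^{-3})}I\,\phi(t/q_v)\,(D_v+U_{v,t})\;+\;\sum_{v\ne\emptyset}\ \sum_{t\in\Pi(1-|v|/I)}\pm\,\phi(t/q_v)\,D_v .
\end{equation}
The first sum produces the third moment of $\Xi$ and uses only part of its variance. The second supplies the remaining variance. Our estimator is
\begin{equation}\label{eq:est}
\hat G=\bar G_\emptyset+Y,\qquad\hat\mu=\hat G_\#(\hat f\lambda)/\lambda(\hat f).
\end{equation}
To generate a point, draw $x\in\M_0$ with density proportional to $\hat f$ and return $\hat G(x)$. If the program is infeasible, we output $\lambda$.

\section{Proof of the minimax optimality}

Let $\mathsf E$ be the event that $|\tilde G-G^\star|\le C\ell^s$ at all the points $\pi(y)$ used in (N2). There are at most $Cn$ of them, so $\mathbb P(\mathsf E)\ge1-C/n$. We write $\E_Y$ for the expectation over the rounding, given the data.

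\subsection{Regularity properties of the estimator}

\begin{proposition}\label{prop:reg}
There is $\eps_n=\Lambda n^{-s/d}$ such that, on $\mathsf E$ and for any feasible weights, for all $x\in\M_0$,
\[
|\bar G_\emptyset(x)-G^\star(x)|\le\eps_n,\qquad|\Xi(x)|\le\eps_n,\qquad\E_Y|Y(x)|^4\le\eps_n^4 .
\]
With conditional probability at least $1-1/n$ we also have $\|Y\|_\infty\le\eps_n$, $\hn{\hat G}s\le\Lambda$ and $\hat\mu\in\Pb(\Lambda)$. The support of $\hat\mu$ is then diffeomorphic to $\M^\star$ and within Hausdorff distance $2\eps_n$ of it.
\end{proposition}

\begin{proposition}\label{prop:mom}
For every $x\in\M_0$ and $k=1,2,3$, we have $\E_YY(x)^{\otimes k}=\E\,\Xi(x)^{\otimes k}$.
\end{proposition}

The proofs are in Sections \ref{app:reg} and \ref{app:mom}.

\subsection{Statistical bounds}

The error has one part from the linear program and one from the rounding.

\begin{proposition}\label{prop:err}
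On $\mathsf E$ the program \eqref{eq:lp} is feasible, and $\E[\mathcal L(\hat\alpha)\mathbf 1_{\mathsf E}]\le C$. On $\mathsf E$ we also have $\E_Y|\hat\mu-\nu^{\hat\alpha}|_j\le C\bar b_j$ for all $j\le J$.
\end{proposition}

This is proved in Section \ref{app:err}. With Lemma \ref{lem:compare} it gives the upper bounds, whose proofs are in Section \ref{app:thm}.

\begin{theorem}\label{thm:upper}
The estimator \eqref{eq:est} is a polynomial-time generative estimator. Under Assumption \ref{ass}, it lies in $\Pb(\Lambda)$ with probability at least $1-C/n$ and satisfies \eqref{eq:main} for all $\gamma>0$.
\end{theorem}

\begin{theorem}\label{thm:two}
There are an estimator with values in $\Pb(K)$, and a finitely supported polynomial-time generative estimator, whose risks under Assumption \ref{ass} are at most $C_\gamma r_n(\gamma)$ for all $\gamma>0$.
\end{theorem}

\section{The computational lower bound}

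\begin{theorem}\label{thm:hard}
Let $d\ge5$, $p\ge7(d+6)^2$, $K\ge K_0(d,p,\beta)$ and $K_n=n^{o(1)}$. Let $\gamma>0$, $\gamma_0\in(0,1]$, $\kappa_0\in(0,1/d]$ and
\[
\kappa>\frac{4s+2}d-2\kappa_0 .
\]
Suppose that, for all large $n$ and all $\mu^\star\in\Pb(K)$, a polynomial-time generative estimator satisfies with probability at least $1/2$
\begin{equation}\label{eq:good}
\hat\mu\in\Pb(K_n),\qquad d_\gamma(\hat\mu,\mu^\star)\le n^{-\kappa},\qquad d_{\gamma_0}(\hat\mu,\mu^\star)\le n^{-\gamma_0s\kappa_0}.
\end{equation}
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

Theorem \ref{thm:main}(ii) follows by Markov's inequality, with $\gamma=d/2$ and $\kappa$ just below $1/2$. For small $\gamma_0$ we have $r_n(\gamma_0)=n^{-\gamma_0s/d}$. We can then take $\kappa_0$ just below $1/d$, and the condition becomes $d>8s$. For $\gamma_0=1$ we take $\kappa_0$ just below $1/(2\beta+d)$. The condition becomes $d>8s+8\beta/(2\beta+d)$, which holds if $d\ge8s+1$.

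In this section and in Appendix \ref{app:hard}, constants may also depend on $\gamma,\gamma_0,\kappa,\kappa_0$. We may assume that $\kappa_0$ is rational and $K_n\ge K$.

\subsection{From colourings to flat labellings}

Let $S_3$ be the symmetric group, with identity $e$, a transposition $\mathsf t$ and a $3$-cycle $\mathsf c$. An \emph{instance} is a simplicial complex $\X$ on $\{1,\dots,m\}$ that is a union of triangles, and whose edges within $\{1,\dots,5\}$ are exactly $12,23,31,14,45,51$. A \emph{solution} gives each oriented edge a label $\omega_{ij}=\omega_{ji}^{-1}\in S_3$ so that $\omega_{ij}\omega_{jk}=\omega_{ik}$ on every triangle, and
\begin{equation}\label{eq:pin}
\omega_{12}=\mathsf t,\qquad\omega_{14}=\mathsf c,\qquad\omega_{23}=\omega_{31}=\omega_{45}=\omega_{51}=e .
\end{equation}
We put $\omega_{ii}=e$.

Place vertex $i$ at $(\frac12,\dots,\frac12)+\frac1{4m^5}(i,i^2,\dots,i^5,0,\dots,0)\in\R^d$. Let $\X_i$ be the set of points of $\X$ whose $i$-th barycentric coordinate is at least $1/3$. These sets cover $\X$.

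\begin{lemma}\label{lem:complex}
\begin{itemize}
\item[(a)] From a graph one can build in polynomial time an instance that has a solution if and only if the graph is $3$-colourable.
\item[(b)] The placement above embeds $\X$ in $\R^d$. There is $\eta=m^{-C}<1/20$ such that, for every $x\in\R^d$, the vertices $i$ with $\operatorname{dist}(x,\X_i)\le10\eta$ lie in one simplex.
\end{itemize}
\end{lemma}

The proof is in Section \ref{app:complex}.

\subsection{The hard distributions}

\paragraph{A fixed quartic.}
Call $1,\dots,5$ the \emph{large types} and $6,\dots,d+6$ the \emph{small types}. Consider vectors $Z=(t_0,(t_a),(z_{abg}),\zeta)$, where $a,b$ are types and $g\in S_3$. Their dimension $N$ satisfies $d+1+N\le7(d+6)^2$. Let $\mathcal V$ be the compact set defined by the following quadratic equations, for all types $a,b,c$ and all $g\in S_3$:
\begin{align}
&t_0\Big(1-\sum_{a\ge6}t_a\Big)=0,\label{e1}\\
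&\sum_{g'}z_{abg'}=t_at_b,\qquad z_{abg}z_{abg'}=0\quad(g'\ne g),\label{e2}\\
&\sum_{g'g''=g}z_{abg'}z_{bcg''}=z_{bbe}z_{acg},\label{e3}\\
&z_{ij\omega_{ij}}=t_it_j\quad\text{for the six edges of \eqref{eq:pin}},\label{e4}\\
&(\zeta+N)^2+|t|^2+|z|^2=N^2.\label{e5}
\end{align}
Let $\mathcal E(Z)$ be the sum of the squared differences between the two sides. It has degree four, vanishes at $0$, and satisfies $|Z|^2\le C(1+\mathcal E(Z))$.

\paragraph{Scales.}
Fix a rational $\delta\in(0,\kappa_0)$ with $\kappa\ge(4s+2)(1/d+\delta)-2(\kappa_0-\delta)+\delta$. Given an instance, take $n=m^{C_\star}$ with $C_\star$ a large integer. Choose powers of two $\rho\asymp n^{-1/d-\delta}$ and $L\asymp n^{-\kappa_0+\delta}$, and put $\varrho=\rho/L$. Then
\begin{equation}\label{eq:scales}
\varrho\le Cn^{-2\delta}=o(\eta),\qquad n^{-\kappa}\rho^{-4s}\le Cn^{-\delta}\varrho^2 .
\end{equation}

\paragraph{Patches.}
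Put a translated copy of $\X$ in each unit cell of $[0,1/L]^d$. Let $t_0$ be a smooth cutoff equal to one within $\eta$ of the copies and to zero beyond $2\eta$. A \emph{patch} $B$ has a type, a cutoff $\chi_B$ with values in $[0,1]$, a vertex $i(B)$ and an element $\xi_B\in S_3$.
\begin{itemize}
\item Each copy has five large patches. The one of type $i\le5$ has $i(B)=i$ and $\xi_B=e$. Its cutoff is one within $\eta$ of $\X_i$ and zero beyond $2\eta$.
\item The cubes $\varrho\big(\frac a{d+1}(1,\dots,1)+k+(0,1)^d\big)$, with $k\in\mathbb Z^d$ and $a$ a small type, cover $\R^d$, because each coordinate of a point excludes at most one $a$. Take a subordinate partition of unity $(\chi_B)$, obtained by scaling a fixed periodic one. The small patches are the cubes whose centre is within $3\eta$ of a copy. Choose $i(B)$ so that the centre is within $3\eta$ of $\X_{i(B)}$. The $\xi_B$ are independent and uniform.
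\end{itemize}
All cutoffs are built from explicit bump functions on grids. Their $k$-th derivatives are $O(\varrho^{-k})$ for small patches, and $O(\eta^{-k})$ for large patches and for $t_0$. Patches of the same type are disjoint. By Lemma \ref{lem:complex}(b), the vertices of patches that share a point lie in one simplex.

\paragraph{The measures.}
Given a solution $\omega$, define $Z(x)$ by
\begin{equation}\label{eq:Z}
t_a=\sum_{B\text{ of type }a}\chi_B,\qquad
z_{abg}=\sum_{B\text{ of type }a}\ \sum_{B'\text{ of type }b}\chi_B\chi_{B'}\mathbf 1\{\xi_B^{-1}\omega_{i(B)i(B')}\xi_{B'}=g\},
\end{equation}
and $\zeta=(N^2-|t|^2-|z|^2)^{1/2}-N$. At each point each sum has at most one nonzero term. Equation \eqref{e3} follows from $\omega_{ij}\omega_{jk}=\omega_{ik}$, and the other equations are immediate. So $Z(x)\in\mathcal V$ for all $x$.

Take the sphere of radius $R=6\sqrt d$ in $\R^{d}\times\R$ with its uniform measure. Apply the shear $(u,y)\mapsto(u,y+\chi(u)\sqrt{R^2-|u|^2})$, where $\chi$ is a smooth cutoff equal to one on $[-1,2]^d$ and supported in $B(0,R/2)$. This gives a pair $(\M_0,\lambda)$ with $\M_0\supset[-1,2]^d\times\{0\}$.

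For $u\in[0,1]^d$, let $H(u)$ be $Z(u/L)$ with the coordinates $t_0,\dots,t_5$ multiplied by $\sigma'=(\eta L)^s$ and all the others by $\sigma=\rho^s\le\sigma'$. We place $H$ in $N$ coordinates of $\R^p$ orthogonal to $\R^{d+1}$, and set $H=0$ on the rest of $\M_0$. Then $\hn Hs$ is bounded by a constant depending only on $(d,p,\beta)$. By Lemma \ref{lem:graph}(b),
\[
\mu_{\omega,\xi}:=(\mathrm{Id}+H)_\#\lambda\in\Pb(K_0).
\]

\subsection{Simulation and decoding}

The sample reveals nothing about $\omega$, but an accurate regular estimate reveals some solution.

\begin{proposition}\label{prop:sim}
Given only $\X$, one can generate in polynomial time, to any polynomial number of bits, $n$ points whose law is within total variation $C/n$ of $\E_\xi\,\mu_{\omega,\xi}^{\otimes n}$ for every solution $\omega$.
\end{proposition}

\begin{proposition}\label{prop:dec}
Let $C_\star$ and $m$ be large enough. There is a polynomial-time algorithm which, given $\X$ and a sampler for a measure $\hat\mu$ that satisfies \eqref{eq:good} with some $\mu^\star=\mu_{\omega,\xi}$, finds a solution with probability at least $9/10$.
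\end{proposition}

They are proved in Sections \ref{app:sim} and \ref{app:dec}.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Given a graph, build $\X$, simulate a sample, and run the estimator and the decoder, all with a polynomial time limit. Accept if the output is verified to be a solution. A graph that is not $3$-colourable is never accepted. A large $3$-colourable graph is accepted with probability at least $\frac12\cdot\frac9{10}-C/n$. So the NP-complete $3$-colouring problem is in RP.
\end{proof}

\appendix

\section{Properties of the estimator}

\subsection{Proofs of Lemmas \ref{lem:graph} and \ref{lem:list}}\label{app:geo}

We use two facts from \citet[Theorems 4.8 and 4.18]{Fed}. A closed submanifold has reach at least $\tau$ if and only if $\operatorname{dist}(y-x,T_x)\le|y-x|^2/(2\tau)$ for all its points $x,y$. In that case $\pi$ is $2$-Lipschitz within distance $\tau/2$ of it.

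\begin{proof}[Proof of Lemma \ref{lem:graph}]
(a) Let $\M=\operatorname{supp}\mu$. At distance $t$ from a point, both $\M$ and $\M_0$ deviate from the tangent plane by $O((K'+1/\tau)t^2)$. Taking $t=\sqrt{c_0}/K'$ shows that the angle between $T_y\M$ and $T_{\pi(y)}\M_0$ is $O(\sqrt{c_0})$. For small $c_0$, the map $\pi|_\M$ is thus a local diffeomorphism whose differential has singular values at least $1/2$.

If $\pi(y)=\pi(y')$, the chord $y-y'$ is normal to $\M_0$. It has length at most $2c_0/K'$, so it is also almost tangent to $\M$. Hence $y=y'$. The image of $\pi|_\M$ is open and closed. It meets every component of $\M_0$, since components are $2\tau$ apart. So $G=(\pi|_\M)^{-1}$ is defined on $\M_0$, and $|G(x)-G(y)|\ge|x-y|/2$.

The inverse function theorem and the chain rule bound $\hn Gs$ by a power of $K'$. The density $f$ is the density of $\mu$ composed with $G$, times the Jacobian of $G$, divided by the density of $\lambda$. This gives the bounds on $f$.

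(b) The preimage of $B(G(x),t)$ lies in $B(x,4t)$. Take $t$ to be a small enough negative power of $K'$. On $\M_0\cap B(x,8t)$, the composition of $G$ with the projection onto the tangent space at $G(x)$ is invertible, with $\mathcal H^s$ bounds polynomial in $K'$. This gives the graph function, which we extend using a cutoff. The density is obtained by dividing by the Jacobian, and is extended to $\R^p$ by a partition of unity at scale $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
The supports in the model have reach at least some $2\tau>0$, and form a totally bounded set for $\mathbb H$. Each can be approximated in $C^2$ by a $C^\infty$ manifold $\M'$. In turn, $\M'$ is approximated by the following construction of \citet{Nash}.

On a finite union of rational boxes around $\M'$, approximate in $C^2$ the map $x-\pi_{\M'}(x)$ and the normal projector at $\pi_{\M'}(x)$ by polynomial maps $u$ and $S$ with rational coefficients, $S$ being symmetric. Let $S^+(x)$ be the spectral projector of $S(x)$ for the eigenvalues above $1/2$. By transversality, $\{S^+u=0\}$ is a smooth semialgebraic manifold that is $C^2$-close to $\M'$. For close enough approximations its reach is at least $\tau$.

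So there is a finite list that contains, for each support, a manifold within $c_0/(4K)$ of it. The sample is $c_0/(4K)$-dense in $\M^\star$ with probability at least $1-Ce^{-cn}$. On that event, any member of the list that minimizes the Hausdorff distance to the sample up to $c_0/(4K)$ is admissible.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:pilot} and Proposition \ref{prop:moser}}\label{app:pilot}

Fix a finite atlas $(\varphi_a)$ of $\M_0$ and a smooth subordinate partition of unity $(\chi_a)$. Let $\mathsf k\in C_c^\infty(\R^d)$ have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\mathsf k_t=t^{-d}\mathsf k(\cdot/t)$. For a measure $\nu$ on $\M_0$ and small $t$, let $\mathsf S_t\nu$ be the $\lambda$-density of
\[
\sum_a(\varphi_a^{-1})_\#\big[\mathsf k_t*(\varphi_a)_\#(\chi_a\nu)\big].
\]
This operation preserves mass, and $\|\mathsf S_t(f^\star\lambda)-f^\star\|_\infty\le Ct^\beta$.

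\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Let $\tilde f$ be the positive part of $\mathsf S_h(n^{-1}\sum_i\delta_{x_i})$. Before taking the positive part, the bias is at most $Ch^\beta$ and the variance is at most $C/(nh^d)=Ch^{2\beta}$.

Let $\tilde G(x)=P(x)$, where $P:\R^p\to\R^p$ is any polynomial map of degree less than $s$, with coefficients bounded by $C$, such that
\[
|P(x_i)-X_i|_\infty\le C|x_i-x|^s+n^{-s}\qquad(i\le n).
\]
These are linear inequalities. They are satisfied by the Taylor polynomial of $G^\star\circ\pi$ at $x$.

Fix finitely many small balls in the unit ball of $\R^d$ such that the values at one arbitrary point of each ball control, uniformly, the coefficients of any polynomial of degree less than $s$. Dilate them by $t$ in a chart centred at $x$. With probability at least $1-Ce^{-cnt^d}$, each contains some $x_i$. At those points $P-G^\star=O(t^s)$. Since $\hn{P-G^\star}s\le C$, the Taylor polynomial of $P-G^\star$ in the chart is also $O(t^s)$ at those points. It is therefore $O(t^s)$ at $x$.
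\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moser}]
Put $t_1=\ell^2$, $t_0=\ell^{4s}$ and $f^\circ=\mathsf S_{t_1}(f^\star\lambda)$. The three bounds on $f^\circ$ are the usual ones for a convolution, and they imply $f^\circ\geq c$.

Let $f_a$ be the Lebesgue density of $(\varphi_a)_\#(\chi_af^\star\lambda)$. Put $\mathsf m(u)=u\,\mathsf k(u)$ and $\mathsf m_t=t^{-d}\mathsf m(\cdot/t)$, so that $\partial_t\mathsf k_t=-\operatorname{div}\mathsf m_t$. The moments of $\mathsf m$ of order less than $\beta$ vanish. Hence $\|\nabla^k(\mathsf m_t*f_a)\|_\infty\le Ct^{\beta-k}$ for $0\le k\le\lceil s\rceil$. The field $V_a=-\int_{t_0}^{t_1}\mathsf m_t*f_a\,dt$ therefore satisfies
\[
\|V_a\|_\infty\le C\ell^{2s},\qquad\hn{V_a}s\le C\log n,\qquad(\mathsf k_{t_0}-\mathsf k_{t_1})*f_a=-\operatorname{div}V_a .
\]
Divide $V_a$ by the density of $\lambda$ in the chart, transfer it to $\M_0$, and sum over $a$. We obtain a tangent field $V$ with the same bounds such that, for every $C^1$ function $u$,
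\[
\int u\,\mathsf S_{t_0}(f^\star\lambda)\,d\lambda=\int uf^\circ\,d\lambda+\int\langle\nabla u,V\rangle\,d\lambda .
\]
Set $G^\circ(x)=G^\star\big(\pi(x+V(x)/f^\circ(x))\big)$. We have $\hn{V/f^\circ}s\le C\hn Vs+C\|V\|_\infty\hn{f^\circ}s\le C\log n$, which gives the bounds on $G^\circ$. Take $u=F\circ G^\star$. By Taylor's formula, the right side of the last display equals $G^\circ_\#(f^\circ\lambda)(F)+O(\ell^{4s}\hn F2)$. The left side equals $\mu^\star(F)+O(t_0^\beta\|F\|_\infty)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reg}}\label{app:reg}

For a function $u$ on an open subset of $\R^p$, put
\[
N_i(u)=\sum_{k<s}\ell_i^k\|\nabla^ku\|_\infty+\ell_i^s[u]_s ,
\]
where H\"older quotients are taken along segments contained in the domain. Then $N_i(uu')\le CN_i(u)N_i(u')$. For $i\le m$ we have $N_m(u)\le N_i(u)\le(\ell_i/\ell_m)^sN_m(u)$.

\paragraph{Step 1: averages along the tree.}
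For $w\succeq v$ put
\[
c_{w|v}=\frac{\alpha_w}{\alpha_v}\prod_{|v|<m\le|w|}\theta_{Q_m},\qquad\bar f_v=\sum_{w\succeq v,\ w\text{ leaf}}c_{w|v}f_w .
\]
By \eqref{eq:flow}, on $O_v$ the functions $c_{w'|v}$ of the children $w'$ of $w$ add up to $c_{w|v}$. Hence $c\le\bar f_v\le C$ on $O_v$. Moreover $\bar f_\emptyset=\hat f$,
\begin{equation}\label{eq:ratio}
\frac{q_w}{q_v}=c_{w|v}\frac{\bar f_w}{\bar f_v},\qquad\text{and}\qquad \bar f_v\bar G_v=\sum_{w\succeq v,\ w\text{ leaf}}c_{w|v}f_wG_w .
\end{equation}

Let $1\le i=|v|<m$, and let $u_w$ be polynomials of degree less than $2s$. We claim that, on $O_v$,
\begin{equation}\label{eq:avg}
N_m\Big(\sum_{w\succ v,\ |w|=m}c_{w|v}u_w\Big)\le C\max_w\sup_{O_w}|u_w| .
\end{equation}
The set $O_w$ is a box with sides $\ell_m$ or $2\ell_m$, so $|\nabla^ku_w|\le C\ell_m^{-k}\sup_{O_w}|u_w|$ on it. For each fixed sequence of cubes, the weights $\alpha_w/\alpha_v$ sum to one. Finally, for $k\le\lceil s\rceil$,
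\[
\sum_{Q_{i+1},\dots,Q_m}\Big|\nabla^k\prod_{i<m'\le m}\theta_{Q_{m'}}\Big|\le C\Big(\sum_{m'\le m}\ell_{m'}^{-1}\Big)^k\le C\ell_m^{-k}.
\]
Indeed, each term of the Leibniz expansion differentiates at most $k$ levels, and every other level sums to one. This proves \eqref{eq:avg}.

Telescoping along the tree gives
\[
\bar f_v-f_v=\sum_{w\succ v}c_{w|v}(f_w-f_{w^-}),\qquad
\bar f_v(\bar G_v-G_v)=\sum_{w\succ v}c_{w|v}\big[f_w(G_w-G_{w^-})+(f_w-f_{w^-})(G_{w^-}-G_v)\big].
\]
Let $|w|=m$. On $O_w$, (N3) gives $|f_w-f_{w^-}|\le CA\ell^{-2}\ell_m^s$ and $|G_{w^-}-G_v|\le CA\ell^s$. So the bracket is at most $CA\ell_m^s$. Apply \eqref{eq:avg} at each depth and pass from $N_m$ to $N_i$. We get $N_i(\bar f_v-f_v)\le CIA\ell^{s-2}=o(1)$, and then
\[
N_i(\bar f_v)\le C,\qquad N_i(\bar G_v-G_v)\le CIA\ell_i^s .
\]
In particular $N_1(\hat f)\le C$, and $N_1(q_v)\le C\alpha_v$ when $|v|=1$.

On $\mathsf E$, condition (N2) and Taylor's formula give $N_1(G_v-G^\star\circ\pi)\le CA\ell^s$ on $O_v$ when $|v|=1$. Since $\bar G_\emptyset=\sum_{|v|=1}q_v\bar G_v$, we conclude with (N3) that
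\begin{equation}\label{eq:D}
N_1(\bar G_\emptyset-G^\star\circ\pi)\le\Lambda\ell^s,\qquad N_{|v|}(D_v)\le\Lambda\ell_{|v|}^s\quad(v\neq\emptyset).
\end{equation}
This bounds $\bar G_\emptyset-G^\star$. It also bounds $\Xi$, which is the sum of the $D_v$ along a branch.

\paragraph{Step 2: counting the terms.}
Expand the fields $U_{v,t}$ in \eqref{eq:Y}. Each resulting term is at most $\Lambda\ell^s$ in absolute value. Note that $\sum_{v\neq\emptyset}q_v=I$ and $\sum_{w\succ v}q_w/q_v\le I$. So, at a fixed $x$, the number of outer points with $t\le Cq_v(x)$ is Poisson with mean at most $CI$. For each of them, the number of inner points with $t'\le Cq_w(x)/q_v(x)$ is again Poisson with mean at most $CI$. Hence $\E_Y|Y(x)|^4\le\Lambda\ell^{4s}$.

Only points below $\max\operatorname{supp}\phi$ matter, and their expected number is polynomial in $n$. So for large $C$, with probability at least $1-1/(2n)$, there are at most $n^C$ of them and all exceed $n^{-C}$. The functions $q_v$ and $q_w/q_v$ have polynomially bounded Lipschitz constants on $\M_0$ and $\M_0\cap O_v$ respectively. Thus, for $t\geq n^{-C}$ and $q$ any of these functions, $t\le Cq(x)$ implies $t\le2Cq(x')$ at the nearest point $x'$ of a polynomially fine net of that set. Apply Poisson tail bounds and a union bound over these nets and over the outer points. With total probability at least $1-1/n$, each point of $\M_0$ lies in the support of at most $C\log(n)^2$ terms.

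\paragraph{Step 3: smoothness of one term.}
Let $w\succ v$, where $v$ may be the root. Let $m=|w|$ and $t\ge n^{-C}$. With $\Phi(y)=\phi(e^{-y})$, equation \eqref{eq:ratio} gives
\[
\phi(tq_v/q_w)=\Phi\big(\log(c_{w|v}/t)+\log(\bar f_w/\bar f_v)\big).
\]
The second logarithm has bounded $N_m$ norm, and $\Phi$ has compact support. So the value is unchanged if we compose the first logarithm with a smooth monotone truncation, equal to the identity on a large interval and constant on each side of a larger one.

Where the truncation is not constant, every factor $\theta_Q$ of $c_{w|v}$ is at least $n^{-C}$. Since $|(\log\vartheta)^{(k)}|\le C(1+|\log\vartheta|)^{k+1}$, the truncated logarithm has $k$-th derivatives at most $\Lambda\ell_m^{-k}$. Hence $N_m(\phi(tq_v/q_w))\le\Lambda$.

By \eqref{eq:D}, each term of $Y$ containing $D_w$ has $N_m$ norm at most $\Lambda\ell_m^s$. It vanishes near the boundary of $O_w$, so its $\mathcal H^s$ norm on $\M_0$ is at most $\Lambda$.

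\paragraph{Step 4: conclusion.}
A H\"older quotient at two points involves only the terms whose support contains one of them. On the event of Step 2 we thus have $\|Y\|_\infty\le\Lambda\ell^s$ and $\hn Ys\le\Lambda$. Choose $\eps_n$ larger than all the bounds $\Lambda\ell^s$ obtained so far. By interpolation, $\hn{\hat G-G^\star}1\le\Lambda\eps_n^{1-1/s}\to0$. Hence $|\hat G(x)-\hat G(y)|\ge|x-y|/4$, and $\hat G$ is an embedding. As $\hat f\ge c$ and $\hn{\hat f}\beta\le C$, Lemma \ref{lem:graph}(b) applies. \qed

\subsection{Proof of Proposition \ref{prop:mom}}\label{app:mom}

Fix $x$. By polarization it suffices to treat one linear functional of the vectors, so we regard them as scalars.

Let $v_1\prec\dots\prec v_I$ be the branch leading to a leaf drawn from $(q_w(x))$. It passes through $v$ with probability $q_v$. The sequence $\bar G_{v_i}$ is a martingale with increments $D_{v_i}$, and $\Xi=\sum_iD_{v_i}$. A product of increments has mean zero if its largest index occurs only once. With $S_v=\sum_{w\succ v}(q_w/q_v)D_w^2$, this gives
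\[
\E\,\Xi=\sum_vq_vD_v=0,\qquad\E\,\Xi^2=\sum_vq_vD_v^2,\qquad\E\,\Xi^3=\sum_vq_v(D_v^3+3D_vS_v).
\]

By Campbell's formula, if the marks $M_t$ are i.i.d., the $k$-th cumulant of $\sum_{t\in\Pi(a)}\phi(t/q)M_t$ is $aq\,\E[M^k]\int\phi^k$. So $U_v$ is symmetric with variance $S_v$. The first sum in \eqref{eq:Y} has mean $I^{-2}\int\phi\cdot\sum_vq_vD_v=0$. Its second and third cumulants are
\[
\frac1I\sum_vq_v(D_v^2+S_v)=\sum_w\frac{|w|}Iq_wD_w^2\qquad\text{and}\qquad\sum_vq_v(D_v^3+3D_vS_v).
\]
The second sum is independent of the first. It is symmetric, with variance $\sum_w(1-|w|/I)q_wD_w^2$. Adding the cumulants proves the claim. \qed

\subsection{Running time}\label{app:time}

The manifold $\M_0$ is a fixed semialgebraic set. Its projection, and charts given by coordinate projections, can be evaluated to accuracy $n^{-C}$ in polynomial time. The same holds for the bump functions and, by the cascade algorithm, for the wavelets. The pilot $\tilde G$ is needed at polynomially many deterministic points. Each of the conditions in (N1)--(N3) involves a bounded number of real variables. So the tree can be listed in polynomial time.

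Under \eqref{eq:flow}, all integrands in \eqref{eq:lp} are $n^C$-Lipschitz, and $f^\alpha$ has $\lceil s\rceil$ derivatives bounded by $n^C$. We replace the integrals by polynomially fine quadratures and round the coefficients. We impose the H\"older constraint on the derivatives of $f^\alpha$ at points, and pairs of points, of a polynomially fine grid. This changes $\mathcal L$ by at most one and the two inequality constraints by constant factors. The comparison point $\alpha^\circ$ of Section \ref{app:err} satisfies these two constraints with room to spare, so it stays feasible. With auxiliary variables for the absolute values and the maximum, we obtain a rational linear program of polynomial size.

For the rounding, we output $\lambda$ if there are more than $n^C$ relevant Poisson points or if one is below $n^{-C}$. This is part of the exceptional event of Proposition \ref{prop:reg}. Otherwise we store the points to a sufficiently fine polynomial accuracy. This moves $\hat G$ by at most $n^{-s}$ and leaves Steps 2--4 of Section \ref{app:reg} valid. Errors of polynomially small size in the data are harmless for the same reasons, thanks to the slack $n^{-s}$ in the pilot. Finally, $\hat f$ and $\hat G$ are explicit and $n^C$-Lipschitz. Drawing $x$ from a fine quadrature of $\hat f\lambda$ gives the sampler of Definition \ref{def:poly}.

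\section{Proofs of the statistical results}

\subsection{Proof of Lemma \ref{lem:compare}}\label{app:compare}

Let $\hn F\gamma\le1$. Its wavelet coefficients of level $j$ are at most $C_\gamma2^{-j\gamma}$ in our normalization \citep[Section 4.3]{GN}. The partial sum $F_J$ over the levels $j\le J$ gives the first term of the bound. The remainder $R=F-F_J$ satisfies
\[
|R(x)-R(y)|\le C_\gamma\begin{cases}h^\gamma\wedge|x-y|^\gamma,&\gamma<1,\\ h^\gamma\wedge h^{\gamma-1}|x-y|,&\gamma\ge1.\end{cases}
\]
For $\gamma\ne1$ this follows by summing $2^{-j\gamma}(1\wedge2^j|x-y|)$ over $j>J$. For $\gamma=1$, the projection kernel $\mathsf P_J$ reproduces constants. So $\nabla F_J(x)=\int\nabla_x\mathsf P_J(x,y)(F(y)-F(x))\,dy$ is bounded, and $R$ is Lipschitz.

If $\gamma\ge1$, the bound is at most $C_\gamma h^{\beta+\gamma}c_\eps(x,y)$, because $\eps\le h^s$. Let $\gamma<1$. If $c_\eps(x,y)=h^{-\beta}$ the same bound holds. Otherwise $|x-y|^\gamma=\eps^\gamma c_\eps^\gamma\le\eps^\gamma(1+c_\eps)$. Integrating against an optimal coupling proves the first claim.

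The second claim is a geometric sum, using $n^{-1/2}=h^{\beta+d/2}$.

For the third, at most $C2^{jd}$ wavelets of level $j$ meet $\M^\star$, and $\sum_k|\psi_{jk}|\le C$. By Cauchy--Schwarz, $\E|\mu_n-\mu^\star|_j\le Cb_j$. Changing one observation changes $|\mu_n-\mu^\star|_j$ by at most $C/n$. By the Efron--Stein inequality, its standard deviation is at most $Cn^{-1/2}=C2^{-jd/2}b_j$. The expected maximum is thus at most $C+C\sum_j2^{-jd/2}$. \qed

\subsection{Proof of Proposition \ref{prop:err}}\label{app:err}

\paragraph{The linear program.}
Label each cube by the Taylor polynomial of $(G^\circ,\ell^2f^\circ)\circ\pi$ at its centre, with the coefficients rounded. On a cube of level $i$ the error has $N_i$ norm at most $CA\ell_i^s$. So on $\mathsf E$ these labels satisfy (N2) and (N3) if $C_0$ is large. Let $\alpha^\circ_v=1$ if all the labels of $v$ are these ones, and $\alpha^\circ_v=0$ otherwise. Then \eqref{eq:flow} holds.

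The labels depend only on the cubes, so $f^{\alpha^\circ}$ is the combination of the level-$I$ labels by the level-$I$ partition of unity. Since $\ell^{-2}\le n$ and $\ell_I\le n^{-2}$,
\[
\hn{f^{\alpha^\circ}-f^\circ}\beta\le\Lambda/n,\qquad\|f^{\alpha^\circ}-f^\circ\|_\infty\le\Lambda n^{-3},\qquad
|\nu^{\alpha^\circ}(F)-G^\circ_\#(f^\circ\lambda)(F)|\le\Lambda n^{-3}\hn F1 .
\]
Thus $\alpha^\circ$ is feasible. By Proposition \ref{prop:moser} and \eqref{eq:signs},
\[
|\nu^{\alpha^\circ}-\mu^\star|_j\le C2^{2j}\ell^{4s}+C/n\le C\bar b_j,\qquad\|f^{\alpha^\circ}-f^\star\|_\infty\le Ch^\beta .
\]
Lemmas \ref{lem:pilot} and \ref{lem:compare} now give $\E[\mathcal L(\hat\alpha)\mathbf 1_{\mathsf E}]\le\E[\mathcal L(\alpha^\circ)\mathbf 1_{\mathsf E}]\le C$.

\paragraph{Bias of the rounding.}
Condition on data in $\mathsf E$. Put $Y'(x)=Y(x)\mathbf 1\{|Y(x)|\le\eps_n\}$ and $\mu'=(\bar G_\emptyset+Y')_\#(\hat f\lambda)$. With probability at least $1-1/n$ we have $Y'=Y$ everywhere. Also $|\lambda(\hat f)-1|\le C/n$. Hence $\E_Y|\hat\mu-\mu'|_j\le C/n$.

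Let $F=\sum_k\pm\psi_{jk}$, and expand it to third order at $\bar G_\emptyset(x)$. Propositions \ref{prop:reg} and \ref{prop:mom} give
\[
\big|\E_YF(\bar G_\emptyset(x)+Y(x))-\E F(\bar G_\emptyset(x)+\Xi(x))\big|\le C2^{4j}\eps_n^4 .
\]
With \eqref{eq:young}, this yields $|\E_Y\mu'-\nu^{\hat\alpha}|_j\le C(2^j\eps_n)^4+C/n$.

\paragraph{Variance of the rounding.}
Group the terms of $Y$ by their first cube $Q_1$. The groups are independent and each is supported in its cube. So $Y'(x)$ and $Y'(y)$ are independent when $|x-y|>2\sqrt p\,\ell$. It follows that
\[
\sum_k\operatorname{Var}_Y\mu'(\psi_{jk})\le C\ell^d\int\sum_k\operatorname{Var}_Y\psi_{jk}\big(\bar G_\emptyset(x)+Y'(x)\big)\,d\lambda(x)\le C\ell^d(2^j\eps_n)^2 .
\]
The measure $\mu'$ lives within $2\eps_n\le C2^{-j}$ of $\M^\star$. So only a deterministic set of at most $C2^{jd}$ indices $k$ contributes. By Cauchy--Schwarz and $2^j\eps_n\le Ch^\beta$,
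\[
\E_Y|\mu'-\E_Y\mu'|_j\le C(2^{jd}\ell^d)^{1/2}2^j\eps_n\le Cb_jh^\beta\sqrt{\log n}\le Cb_j .
\]
Adding the three bounds finishes the proof. \qed

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:two}}\label{app:thm}

For $\gamma>d+4$ we have $d_\gamma\le C_\gamma d_{d+4}$, and the claimed rates do not depend on $\gamma$. So we assume $\gamma\le d+4$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Regularity is Proposition \ref{prop:reg}, and the running time is treated in Section \ref{app:time}. The exceptional events have probability at most $C/n$, so they add at most $C/n$ to the risk. Outside them,
\[
\mathcal W_{\eps_n}(\hat\mu,\mu^\star)\le h^{-\beta}\big\|\hat f/\lambda(\hat f)-f^\star\big\|_{L^1(\lambda)}+\|\hat G-G^\star\|_\infty/\eps_n
\le\mathcal L(\hat\alpha)+h^{-\beta}\|\tilde f-f^\star\|_{L^1(\lambda)}+C .
\]
The right side has bounded expectation on $\mathsf E$. Next,
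\[
|\hat\mu-\mu^\star|_j\le|\hat\mu-\nu^{\hat\alpha}|_j+\bar b_j\mathcal L(\hat\alpha)+|\mu_n-\mu^\star|_j ,
\]
which has expectation at most $C\bar b_j$ on $\mathsf E$. Lemma \ref{lem:compare} gives
\[
\E\,d_\gamma(\hat\mu,\mu^\star)\le C_\gamma\Big(r_n(\gamma)+\eps_n^\gamma+\eps_n^4\sum_{j\le J}2^{j(4-\gamma)}\Big).
\]
For $\gamma>4$ the last term is at most $C_\gamma\eps_n^4$. For $\gamma\le4$ it is at most $C(J+1)h^{4s+\gamma-4}\le Ch^{\beta+\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Put $\eps=n^{-s/d}$. Let $\lambda'$ be a deterministic probability measure on polynomially many points of $\M_0$, with $W_1(\lambda',\lambda)\le n^{-s}$. Let $\tilde\mu$ be $\tilde G_\#(\tilde f\lambda')$ normalized, or any point mass if this measure is zero. Lemma \ref{lem:pilot} gives $\E|\tilde G(x)-G^\star(x)|\le C\eps$. Changing successively $\tilde f$ to $f^\star$, $\tilde G$ to $G^\star$ and $\lambda'$ to $\lambda$, we get $\E\,\mathcal W_\eps(\tilde\mu,\mu^\star)\le C$. Thus
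\[
\mathcal L_0(\nu)=\max_{j\le J}|\nu-\mu_n|_j/b_j+\mathcal W_\eps(\nu,\tilde\mu)
\]
satisfies $\E\,\mathcal L_0(\mu^\star)\le C$. By Lemma \ref{lem:compare} and the triangle inequality,
\[
d_\gamma(\nu,\mu^\star)\le C_\gamma r_n(\gamma)\big(1+\mathcal L_0(\nu)+\mathcal L_0(\mu^\star)\big).
\]
For the first estimator, minimize $\mathcal L_0$ up to an additive error of one over a countable $W_1$-dense subset of $\Pb(K)$.

For the second, minimize it up to the same error over the probability measures on $n^{-\lceil s\rceil}\mathbb Z^p\cap B(0,K+1)$. With the transport plan among the variables, this is a linear program of polynomial size. Moving $\mu^\star$ to the grid changes $\mathcal L_0$ by at most $C$. So in both cases the value obtained is at most $\mathcal L_0(\mu^\star)+C$.
\end{proof}

\section{Proofs for the lower bound}\label{app:hard}

\subsection{Proof of Lemma \ref{lem:complex}}\label{app:complex}

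(a) We may assume that the graph is nonempty and has no isolated vertex. Take an unknown $y_v\in S_3$ for each vertex and $y_{vw}\in S_3$ for each edge. For each edge impose
\[
(y_v\mathsf ty_v^{-1})(y_w\mathsf ty_w^{-1})(y_{vw}\mathsf c^{-1}y_{vw}^{-1})=e .
\]
The three transpositions are conjugate, and so are the two $3$-cycles. A product of two transpositions is a $3$-cycle exactly when they differ. So the system is solvable if and only if the graph is $3$-colourable.

Represent $\mathsf t$ by the loop $1231$, $\mathsf c$ by the loop $1451$, and each unknown by a new loop of three edges at vertex $1$. The left side of an equation spells a closed path $i_1,\dots,i_M$. Attach a disc along it, with new vertices $j_1,\dots,j_M,o$ and the triangles $\{i_k,i_{k+1},j_k\}$, $\{j_k,j_{k+1},i_{k+1}\}$ and $\{j_k,j_{k+1},o\}$, indices being taken modulo $M$. This creates no new edge between old vertices, so we obtain an instance.

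A labelling of the boundary of a triangulated disc extends to a labelling that satisfies the triangle relations if and only if its product around the boundary is $e$. This proves (a).

(b) Take two points $x,x'$ of the complex. The difference $\Delta$ of their barycentric coordinates is supported on at most six vertices. It satisfies $\sum_i\Delta_i=0$ and $\sum_i\Delta_ii^k=4m^5(x-x')_k$ for $1\le k\le5$. This is an integer Vandermonde system, so Cramer's rule gives $|\Delta|\le m^C|x-x'|$. In particular the placement is an embedding.

Choose $\eta$ so that barycentric coordinates vary by less than $1/3$ over a distance $20\eta$. At any point of $\X$ within $10\eta$ of $x$, all the vertices in the statement then have positive coordinates. \qed

\subsection{Proof of Proposition \ref{prop:sim}}\label{app:sim}

Draw $n$ independent base points from $\lambda$. Join two of those in $[0,1]^d\times\{0\}$ if their distance is at most $\sqrt d\,\rho$, and call the connected components clusters. By counting spanning trees, the probability that some cluster has at least $M$ points is at most
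\[
n^MM^M(C\rho^d)^{M-1}\le C_M\,n^{1-\delta d(M-1)} .
\]
This is at most $C/n$ for a large constant $M$. Outside this event, each cluster has diameter at most $C\varrho\le\eta$ in the variable $x=u/L$. Condition on such base points.

Different clusters share no small patch, so their values of $Z$ are independent. Consider a cluster and the patches that contain one of its points. By Lemma \ref{lem:complex}(b), their vertices lie in one simplex. Let $i_0$ be one of these vertices, taken from a large patch if there is one. Put $\xi'_B=\omega_{i_0i(B)}\xi_B$. The triangle relations give
\[
\xi_B^{-1}\omega_{i(B)i(B')}\xi_{B'}=(\xi'_B)^{-1}\xi'_{B'} .
\]
For small patches the $\xi'_B$ are independent and uniform. For large patches, $\xi'_B=\omega_{i_0i(B)}$ is given by \eqref{eq:pin}. So we can draw the $\xi'_B$, and evaluate \eqref{eq:Z} on the cluster, without knowing $\omega$. The result has exactly the required conditional law. All the functions involved are elementary and can be evaluated to polynomially many bits in polynomial time. \qed

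\subsection{Proof of Proposition \ref{prop:dec}}\label{app:dec}

Write $\Omega$ for any quantity $C(mK_n)^C$ with $C$ independent of $C_\star$. We choose $C_\star$ so large that $\Omega n^{-\delta}\to0$ for the finitely many such quantities below.

If $u$ is defined on a ball $\mathsf B$ of radius $R$, of any dimension up to $d$, and $\theta>0$, then
\begin{equation}\label{eq:interp}
\sup_{\mathsf B}\big(|u|+R|\nabla u|\big)\le C_\theta\Big(\frac1{|\mathsf B|}\int_{\mathsf B}|u|^\theta\Big)^{1/\theta}+C_\theta R^s[u]_s .
\end{equation}
This follows from Taylor's formula and the equivalence of quasi-norms on polynomials of degree less than $s$.

\paragraph{Step 1: the estimate is a graph.}
Both $\hat\mu$ and $\mu^\star$ give mass at least $K_n^{-C}t^d$ to balls of radius $t\le1$ centred on their supports. Testing with $(t-|y-y_0|)_+^{\gamma_0}$ shows that the supports are within Hausdorff distance $n^{-c}$. Also $\mathbb H(\M^\star,\M_0)\le C\sigma'\le n^{-c}$. So Lemma \ref{lem:graph}(a) applies to $\hat\mu$.

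Over the flat part of $\M_0$, the measure $\hat\mu$ is therefore carried by the graph of a normal field $\hat H$ with $\hn{\hat H}s\le K_n^C$, and its base density is at least $K_n^{-C}$. Define $\hat Z(x)$ from the $N$ relevant coordinates of $\hat H(Lx)$, dividing them by $\sigma'$ or $\sigma$. Then
\begin{equation}\label{eq:Zs}
[\hat Z]_s\le K_n^C\varrho^{-s},\qquad[\hat t_i-t_i]_s\le\Omega\quad(0\le i\le5).
\end{equation}

\paragraph{Step 2: two test functions.}
For $y\in\R^p$, divide the $N$ relevant coordinates by $\sigma'$ or $\sigma$, apply $\mathcal E$, and multiply by $\sigma^4$. Since $\mathcal E$ has degree four and $\sigma\le\sigma'\le1$, this is a polynomial in $y$ with bounded coefficients. It is nonnegative and vanishes on $\M^\star$. Multiplied by a fixed cutoff equal to one near $\M_0$, it has bounded $\mathcal H^\gamma$ norm. By \eqref{eq:good} and \eqref{eq:scales},
\[
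\int_{[0,1]^d}\mathcal E(\hat Z(u/L))\,du\le\Omega\,\sigma^{-4}n^{-\kappa}\le\Omega n^{-\delta}\varrho^2 .
\]
The second test function is $1\wedge\operatorname{dist}(y,\M^\star)^{\gamma_0}$. As $H$ is Lipschitz, it gives $\int_{[0,1]^d}|\hat H-H|^{\gamma_0}\le\Omega n^{-\gamma_0s\kappa_0}$.

Both integrals are averages over the unit cells in the variable $x$. Recall that $\sigma'\asymp\eta^sn^{-s\kappa_0+s\delta}$. By Markov's inequality there is a cell on which
\begin{equation}\label{eq:cell}
\int\mathcal E(\hat Z)\,dx\le\Omega n^{-\delta}\varrho^2,\qquad\sum_{i=0}^5\int|\hat t_i-t_i|^{\gamma_0}dx\le\Omega n^{-\delta s\gamma_0}.
\end{equation}
We identify $\X$ with its copy in this cell.

Apply \eqref{eq:interp} to $\hat t_i-t_i$, with $\theta=\gamma_0$ and with $R$ a negative power of $mK_n$ for which the last term is at most $1/8$. By \eqref{eq:cell}, $|\hat t_i-t_i|<1/4$ within $\eta$ of $\X$. So for every $|v|\le\eta$,
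\begin{equation}\label{eq:vis}
\hat t_0>3/4\ \text{ on }\X+v,\qquad\hat t_i>3/4\ \text{ on }\X_i+v\quad(1\le i\le5).
\end{equation}

\paragraph{Step 3: a translate on which the equations almost hold.}
For a triangle $T$, let $T^+$ be its $\eta$-neighbourhood in its own plane. Averaging \eqref{eq:cell} over translations gives a vector $v$ with $|v|\le\eta/2$ and
\[
\sum_T\int_{T^++v}\mathcal E(\hat Z)\le\Omega n^{-\delta}\varrho^2,
\]
where the integrals are with respect to area.

Take a disc in $T^++v$, centred on $T+v$, of radius $R=\varrho K_n^{-C}$. By \eqref{eq:Zs} we may arrange that $R^s[\hat Z]_s\le1$. The mean of $\mathcal E(\hat Z)$ on the disc is at most $\Omega n^{-\delta}=o(1)$. Since $|Z|^2\le C(1+\mathcal E(Z))$, inequality \eqref{eq:interp} in dimension two shows that $\hat Z$ is bounded and $C/R$-Lipschitz on the disc. So $\mathcal E(\hat Z)$ is nonnegative, $C/R$-Lipschitz and has mean $o(1)$ there. Its supremum on the disc is therefore $o(1)$. By compactness, $\hat Z$ stays within $o(1)$ of $\mathcal V$ on all of $\X+v$.

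\paragraph{Step 4: reading a solution.}
At a point of $\mathcal V$ with $t_a,t_b>0$, equation \eqref{e2} says that exactly one $z_{abg}$ is nonzero, and that it equals $t_at_b$. Call its index $g_{ab}$. If also $t_c>0$, equation \eqref{e3} gives $g_{ab}g_{bc}=g_{ac}$.

Let $\mathcal O_a=\{x\in\X+v:\hat t_a(x)>1/(2d+2)\}$. By \eqref{e1} and \eqref{eq:vis}, at each point some $\hat t_a$ is at least $1/(d+1)-o(1)$. So these open sets cover $\X+v$. On $\mathcal O_a\cap\mathcal O_b$, let $\hat g_{ab}$ be the index $g$ of the largest $\hat z_{abg}$. By Step 3 it is unique and locally constant, and $\hat g_{ab}\hat g_{bc}=\hat g_{ac}$ on triple intersections. The $\hat g_{ab}$ are thus the transition functions of a principal $S_3$-bundle over $\X+v$.

For each vertex $i$ choose a type $a(i)$ such that $\mathcal O_{a(i)}$ contains it, with $a(i)=i$ for $i\le5$. Cut an edge $ij$ into consecutive closed arcs lying in $\mathcal O_{a_1},\dots,\mathcal O_{a_M}$, and put
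\[
\hat\omega_{ij}=\hat g_{a(i)a_1}\,\hat g_{a_1a_2}\cdots\hat g_{a_Ma(j)},
\]
each factor being evaluated at the corresponding cut point. This is parallel transport in the bundle. It does not depend on the subdivision, and it is invariant under homotopy of the path. Hence $\hat\omega_{ij}\hat\omega_{jk}=\hat\omega_{ik}$ on each triangle.

For an edge $ij$ of \eqref{eq:pin}, the two halves lie in $\mathcal O_i$ and $\mathcal O_j$ by \eqref{eq:vis}. At the midpoint, $\hat g_{ij}$ is the prescribed label by \eqref{e4}. So $\hat\omega$ is a solution.

\paragraph{Step 5: the algorithm.}
Draw polynomially many points from the sampler, with polynomially small error. The base density is at least $K_n^{-C}$. So, for any prescribed exponent $C'$, with probability at least $9/10$ all the points lie within $n^{-C'}$ of the support of $\hat\mu$, and they are $n^{-C'}$-dense in the graph over $[0,1]^d$. For $C'$ large, the drawn point nearest to $(u,0)$ among those whose first $d$ coordinates are within $n^{-C'}$ of $u$ determines $\hat Z(u/L)$ up to $o(1)$.

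The map $\hat Z$ is $n^C$-Lipschitz. So $v$ can be taken in a polynomially fine grid, and the edges can be cut into polynomially many equal arcs on which $\hat Z$ varies by $o(1)$. On each arc, and at each vertex $i>5$, choose the type with the largest estimated $\hat t_a$. The estimates then identify every factor of $\hat\omega_{ij}$ exactly. The algorithm does this for every cell and every grid value of $v$, and returns a labelling that it verifies to be a solution. By Steps 2--4, there is one. \qed

\end{document}
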